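\documentclass{article}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\diam}{diam}

\title{Density Estimation via Balanced Splits:\\ the Optimal Integration Error of Binary Partition Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
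Given $N$ i.i.d.\ points from a smooth positive density on $[0,1]^d$, $d\ge2$, we ask how accurately a histogram on a binary partition with $\ell$ cells can reproduce the sample averages of all functions of bounded Hardy--Krause variation. Yang, Su and Wong stated the bound $\theta N^{-1/2}$ under a cell-wise discrepancy condition. We show that their condition does not imply this bound, and we determine the best possible error up to logarithmic factors. It is $\ell^{-2/d}$ until $\ell$ reaches about $N^{d/(d+2)}$, where it drops by a power of $N$ to $N^{-1}(N/\ell)^{(d+1)/(d+3)}$. At this threshold the error is already $N^{-7/10}$ in the plane, and the exponent tends to $1$ as $d$ grows. The upper bound is attained in polynomial time by an estimator that also converges in total variation. The lower bounds hold for all data-dependent partitions into rectangles, and for each density of the class whose first partial derivatives are all nonzero at some point.
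\end{abstract}

\section{Introduction}
A histogram on a binary partition replaces a large sample by a tree and a list of counts. For the histogram to stand in for the data, averages computed from it should be close to the sample averages. Ideally the difference is much smaller than the sampling error $N^{-1/2}$, while the number $\ell$ of cells is much smaller than $N$.

Yang, Su and Wong \cite{YSW} proposed to split cells until the points in each cell have small star discrepancy. Their main theorem, which also appears in \cite{LYW}, bounds the resulting integration error by $\theta N^{-1/2}V_{HK}(f)$, where $\theta$ is the tolerance of the stopping rule. As stated, it fails for $d\geq2$ (Example \ref{counter}). The best valid bound that we know for this estimator is $\ell\,\theta N^{-1/2}V_{HK}(f)$, due to Lei, Qu, Shao and Xiong \cite{LQSX}. Other summaries are better understood. Every probability measure can be approximated by $\ell$ atoms with error $O(\ell^{-1}\log^{d-1/2}\ell)$ \cite{ABN}, and even the logarithmic factor is nearly optimal \cite{Ull}. In one dimension there are adaptive density estimators whose distribution function is asymptotically equivalent to the empirical one \cite{GN}.

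In this paper we keep the estimator of \cite{YSW}, in which each cell carries its empirical mass, and change the choice of partition. A split moves some mass across a cell, in a direction set by the sampling noise. When the cells are small enough, this noise exceeds the bias. The splits can then be selected jointly so that the errors of different cells cancel, for all integrands at once.

Our contributions are the following; logarithmic factors are omitted.
\begin{itemize}
\item For $\ell$ above $N^{d/(d+2)}$ we construct a binary partition with error $N^{-1}(N/\ell)^{(d+1)/(d+3)}V_{HK}(f)$ (Theorem \ref{main}). This is smaller, by a power of $N$, than the bound stated in \cite{YSW}. Theorem \ref{holder} gives a power saving for H\"older densities as well.
\item We prove that this rate is \emph{optimal}, and that below the threshold the optimal rate is $\ell^{-2/d}$ (Theorem \ref{lower}).
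\item The same estimator converges in \emph{total variation} (Corollary \ref{cor}). Passing from rectangles to larger classes of Borel sets was one of the questions raised in \cite{YSW}.
\end{itemize}

\section{Density Estimation via Balanced Splits}
Fix $d\ge2$ and let $\Omega=[0,1)^d$. Let $x_1,\dots,x_N$ be i.i.d.\ with law $P$ and density $p$, and let $P_N$ be their empirical measure. Rectangles are axis-parallel, $|R|$ denotes volume, and $\av fR=|R|^{-1}\int_Rf$. A partition is \emph{binary} if it arises by repeatedly cutting one cell in two along a coordinate. For a partition $\cB$ into rectangles of positive volume put
\[
\hat p=\sum_{R\in\cB}\frac{P_N(R)}{|R|}\one_R,\qquad
\Pi_\cB f=\sum_{R\in\cB}\av fR\one_R,\qquad\text{so that}\quad
\int f\hat p=\int\Pi_\cB f\,dP_N .
\]
We write $\hat P$ for the measure with density $\hat p$.

\begin{defn}
The discrepancy of $\cB$ is $D(\cB)=\sup_{a\in[0,1]^d}|\hat P([0,a))-P_N([0,a))|$.
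\end{defn}

The Koksma--Hlawka inequality for general measures, applied to $\hat P$, reads as follows.

\begin{thm}[\cite{AD}]\label{KH}
For every measurable $f$ on $[0,1]^d$ with finite Hardy--Krause variation $V_{HK}(f)$,
\[
\Big|\int f\hat p-\frac1N\sum_{i=1}^Nf(x_i)\Big|\le D(\cB)\,V_{HK}(f).
\]
\end{thm}

Since $V_{HK}(\one_{[0,a)})\le1$, the constant $D(\cB)$ is the best possible.

Theorem 3 of \cite{YSW} asserts that $D(\cB)\le\theta/\sqrt N$ under the following condition. In each cell, the $n_i$ points, rescaled to the unit cube, have star discrepancy at most $(\theta/c)\sqrt{N/(n_id)}\,D^*_{n_i,d}$. Here $c$ is an absolute constant and $D^*_{n_i,d}$ is the least star discrepancy of $n_i$ points.

\begin{exm}\label{counter}
Let $f$ be the first coordinate function and let $p=\frac12+f$. Cut the cube along the second coordinate into $N$ slabs, each containing one sample point. A star discrepancy is at most $1$, and $D^*_{1,d}\ge\frac12$, so the condition holds for large $N$. But $V_{HK}(f)=1$ and $\int f\hat p=\frac12$, whereas $N^{-1}\sum f(x_i)\to\frac7{12}$ almost surely. The step that fails is Lemma 3.1 of \cite{YSW}: the Hardy--Krause variation is not additive over a split. Here $f$ has variation $1$ on every slab.
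\end{exm}

We therefore control $D(\cB)$ globally. We do so through Haar coefficients, as is done for the thinning of point sets in \cite{DFGR}.

Put $n=\lceil\log_2N\rceil$ and $L=n+1$. \emph{Dyadic intervals} are the intervals $[k2^{-s},(k+1)2^{-s})\subseteq[0,1)$ with $0\le s\le n$, and \emph{dyadic rectangles} are their products. The \emph{shape} of a rectangle is its vector of side lengths. A \emph{grid rectangle} is a rectangle that is a union of dyadic cubes of side $2^{-n}$. A \emph{grid function} is a function that is constant on these cubes.

For an interval $J$, let $\psi_J$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. The Haar basis $\Psi$ of the grid functions consists of the $2^{nd}$ tensor products whose factors are $1$ or $\psi_J$, with $J$ dyadic and $|J|>2^{-n}$. For $f=\sum_{\chi\in\Psi}c_\chi\chi$ put
\[
\|f\|_\Psi=\sum_\chi|c_\chi|\ \ge\|f\|_\infty,\qquad \cF=\{f:\|f\|_\Psi\le1\}.
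\]
The basis falls into $L^d$ layers, and the supports within a layer are disjoint. In one dimension, at most two functions per layer have nonzero integral over a given interval. Hence, for every rectangle $R$,
\begin{equation}\label{sparse}
\#\Big\{\chi\in\Psi:\int_R\chi\neq0\Big\}\le(2L)^d .
\end{equation}
The same holds for the Haar basis of any dyadic rectangle in place of $\Omega$.

The algorithm has three parameters $h,H,v$. They are powers of two that satisfy
\begin{equation}\label{par}
h\le H\le1,\qquad L^2/N\le v\le h^d/(2L).
\end{equation}
We put
\[
m=v/h^d,\qquad b=L\sqrt{h^d/N},\qquad \Lambda=h^d\sqrt{N/v},
\]
and note that $\Lambda\ge\sqrt{Nh^d}\ge1$.

\begin{alg}[Balanced splits]\label{algo}\leavevmode
\begin{enumerate}
\item \emph{Tiling.} Grow a forest independently of the data. Its roots are the dyadic cubes of side $H$, each with the \emph{target} shape $(h,\dots,h)$. At each node $B$, do the following.
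\begin{enumerate}
\item With probability $m$, replace the target by a shape drawn uniformly from the shapes of the dyadic sub-rectangles of $B$ of volume $v$.
\item If $B$ has the target shape, declare it a \emph{tile}. Otherwise halve $B$ in the first coordinate in which it is longer than the target, and pass the target to both halves.
\end{enumerate}
Repeat the construction until the set $\cT$ of tiles has at most $3Lh^{-d}$ members.

\item \emph{Candidates.} A \emph{candidate} for a tile $T$ is a binary partition $\pi$ of $T$ into at most $2d+2$ grid rectangles. Put
\[
\delta_R=P_N(R)-P_N(T)\frac{|R|}{|T|}\quad(R\in\pi),\qquad Z_{T,\pi}(f)=\sum_{R\in\pi}\delta_R\av fR .
\]
Call $\pi$ \emph{admissible} if $\sum_{R\in\pi}|\delta_R|\le b$. The partition $\{T\}$ is always admissible.

\item \emph{Balancing.} For each tile choose a probability vector $(\lambda_{T,\pi})_\pi$ on its admissible candidates, so as to minimize $\max_{\chi\in\Psi}|e_\lambda(\chi)|$, where
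\[
e_\lambda(f)=\sum_{T,\pi}\lambda_{T,\pi}Z_{T,\pi}(f)-\int(f-\Pi_\cT f)\,dP_N .
\]

\item \emph{Rounding.} Round $\lambda$ to one candidate per tile by Lemma \ref{round}. Return the union $\cB$ of these candidates.
\end{enumerate}
\end{alg}

\begin{rem}\label{tiles}
A tile is either a cube of side $h$, or a rectangle of volume $v$ with all sides at most $H$. A path in the forest has at most $L$ nodes, so the target is redrawn above a given point with probability at most $Lm$. The expected number of tiles is therefore at most $h^{-d}+Lm/v=(L+1)h^{-d}$, and each attempt in Step 1 succeeds with probability at least $\frac12$. The output is a binary partition with at most $(6d+6)Lh^{-d}$ cells. For the rounded $\lambda$ we have $e_\lambda(f)=\int f\hat p-\int f\,dP_N$.
\end{rem}

\section{Theoretical Results}
Let $\cP_M$ be the class of densities $p\ge1/M$ on $[0,1]^d$ such that, for every $u\subseteq\{1,\dots,d\}$, the mixed derivative $\partial^up=(\prod_{j\in u}\partial_j)p$ is continuous and bounded by $M$ in absolute value. Every truncated mixture of finitely many nondegenerate Gaussians lies in some $\cP_M$.

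Unless stated otherwise, the constants $c,C>0$ depend only on $d$ and $M$, and $N$ is large in terms of the same quantities. \emph{With high probability} means with probability at least $1-CN^{-2}$. All proofs are in Appendix \ref{proofs}.

The main theorem rests on three lemmas. The first is a relative deviation bound, proved by chaining in the manner of the relative approximations of \cite{LLS,HS}.

\begin{lem}\label{rel}
Let $X_1,\dots,X_s$, $s\le N$, be independent random functionals on the grid functions. Suppose that $X_i(0)=0$ and $|X_i(f)-X_i(g)|\le a\|f-g\|_\infty$ always hold. Let $0<\tau\le1$. With probability at least $1-N^{-d-3}$, every $f\in\cF$ satisfies
\[
\Big|\sum_i\big(X_i(f)-\E X_i(f)\big)\Big|\le\tau\sum_i\E|X_i(f)|+\frac{CaL^{d+3}}{\tau}.
\]
\end{lem}

The second lemma is the geometric core of the argument. For a dyadic rectangle $S=\prod_jS_j$ and a nonempty $u$ with $|S_j|>2^{-n}$ for $j\in u$, let $\psi_{S,u}$ be the tensor product of $\psi_{S_j}$ for $j\in u$ and $\one_{S_j}$ for $j\notin u$. Put
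\[
\sigma_T(f)=\max_{S\subseteq T,\ u\ne\emptyset}\frac{|\int f\psi_{S,u}|}{\sqrt{1+N|S|}},\qquad
\sigma(f)=\sum_{T\in\cT}\sigma_T(f).
\]
We will see that, on average, a choice of candidate in $T$ can move $\int f\hat p$ by a constant multiple of $\sigma_T(f)$. The lemma says that this freedom is large whenever $f$ is far from constant on the tiles.

\begin{lem}\label{geom}
Assume \eqref{par}. With high probability, every $f\in\cF$ satisfies
\[
\|f-\Pi_\cT f\|_1\le C\big(L^d\Lambda\,\sigma(f)+vH^{1-d}+L^{2d+3}h^d\big).
\]
\end{lem}

The third lemma is the rounding argument of Beck and Fiala \cite{BF}, in its standard multiple-choice form.

\begin{lem}\label{round}
From any $\lambda$ as in Step 3 one can compute a $\{0,1\}$-valued $\lambda'$, selecting one admissible candidate per tile, such that $|e_{\lambda'}(\chi)-e_\lambda(\chi)|\le2(2L)^db$ for all $\chi\in\Psi$.
\end{lem}

Together they give an error bound for general parameters.

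\begin{thm}\label{gen}
Assume \eqref{par}, $1/M\le p\le M$, and one of the following:
\begin{enumerate}
\item[(S)] $p\in\cP_M$ and $\max\{h\sqrt{Nh^d},\,H\sqrt{Nv}\}\le L^{-d-1}$;
\item[(O)] the oscillation of $p$ on each dyadic cube of side $H$ is at most $M/(L^{d+1}\Lambda)$.
\end{enumerate}
Then with high probability the output of Algorithm \ref{algo} satisfies
\[
D(\cB)\le CL^d\varepsilon,\qquad\text{where}\quad
\varepsilon=\frac{L^{2d+4}\Lambda}{N}+\frac{vH^{1-d}}{\Lambda}.
\]
\end{thm}

Our main theorem follows by optimizing the parameters.

\begin{thm}\label{main}
There is $A=A(d)$ with the following property. Let $p\in\cP_M$ and
\[
N^{d/(d+2)}(\log N)^{2d+1}\le\ell\le N .
\]
With parameters that depend only on $N,\ell,d$, Algorithm \ref{algo} returns a binary partition with at most $\ell$ cells. With high probability, for all measurable $f$ with $V_{HK}(f)<\infty$ simultaneously,
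\begin{equation}\label{rate}
\Big|\int f\hat p-\frac1N\sum_{i=1}^Nf(x_i)\Big|\le\frac{(\log N)^A}{N}\Big(\frac N\ell\Big)^{\frac{d+1}{d+3}}V_{HK}(f),
\end{equation}
and moreover $\|\hat p-p\|_1\le C\sqrt{\ell\log N/N}$.
\end{thm}

\begin{rem}
With high probability each cell contains $o(\sqrt N)$ points. The partition therefore passes the stopping rule used in \cite{LYW,LQSX}, namely star discrepancy at most $\theta\sqrt N/n_i$, for any fixed $\theta$. So does the partition of Example \ref{counter}, whose error does not tend to zero.
\end{rem}

Neither the rate nor the threshold can be improved by more than logarithmic factors.

\begin{thm}\label{lower}
Let $p\in\cP_M$, and suppose that $\partial_1p,\dots,\partial_dp$ are all nonzero at some point. Let the constants depend on $p$. With high probability, for all $\ell$ and all partitions $\cB$ of $\Omega$ into at most $\ell$ rectangles, binary or not,
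\begin{enumerate}
\item[(a)] $D(\cB)\ge c\,\ell^{-2/d}$ \ if $\ell\le c(N/\log N)^{d/(d+2)}$;
\item[(b)] $\displaystyle D(\cB)\ge\frac cN\Big(\frac N{\ell\log N}\Big)^{\frac{d+1}{d+3}}$ \ if $N^{d/(d+2)}\le\ell\le cN/\log N$.
\end{enumerate}
The order in (a) is attained: for $\ell\le N^{d/(d+2)}$, a regular grid with at most $\ell$ cells has $D(\cB)\le C\ell^{-2/d}$ with high probability.
\end{thm}

Differentiability is not needed to improve on $N^{-1/2}$.

\begin{thm}\label{holder}
Let $0<\beta\le1$, $1/M\le p\le M$ and $|p(x)-p(y)|\le M\|x-y\|_\infty^\beta$. Let the constants, including $A$, depend also on $\beta$. If $N^{d/(d+2\beta)}(\log N)^{2d+4}\le\ell\le N$, then Algorithm \ref{algo} with suitable parameters returns at most $\ell$ cells, and with high probability
\[
D(\cB)\le\frac{(\log N)^A}N\Big(\frac N\ell\Big)^{\frac{d-1+\beta}{2\beta}} .
\]
In particular, for some $\eta>0$, the error $N^{-1/2-\eta}$ is attained with at most $N^{1-\eta}$ cells.
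\end{thm}

\begin{cor}\label{cor}
In Theorem \ref{main} take $\ell=\lceil N^{d/(d+2)}(\log N)^{2d+1}\rceil$, and put $\gamma_d=1-\frac{2(d+1)}{(d+2)(d+3)}\ge\frac7{10}$. With high probability,
\[
\sup_{R\text{ rectangle}}|\hat P(R)-P_N(R)|\le\frac{C(\log N)^A}{N^{\gamma_d}},\qquad
\sup_{E\text{ Borel}}|\hat P(E)-P(E)|\le\frac{C(\log N)^{d+1}}{N^{1/(d+2)}} .
\]
If $V_{HK}(f)<\infty$, then $\sqrt N\int f(\hat p-p)$ converges in law to $\mathcal N(0,\operatorname{Var}_Pf)$.
\end{cor}

\section{Computational Aspects}
No star discrepancy has to be computed. A candidate is specified by at most $2d+1$ cuts, so each tile has $O(N^{2d+1})$ candidates. Step 3 is a linear program with $O(N^{2d+2})$ variables and $O(N^d)$ constraints besides nonnegativity. Step 4 solves at most one linear system per variable. For fixed $d$ the expected running time is thus polynomial in $N$. The degree of this polynomial and the powers of $\log N$ are large, and we make no claim about performance at practical sample sizes.

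\section{Comparisons}
Table \ref{tab} lists the optimal error on the two sides of the threshold. The two cell budgets differ only by a power of $\log N$.

\begin{table}[ht]
\centering
\begin{tabular}{rccc}
\toprule
$d$ & threshold for $\ell$ & optimal error just below & optimal error just above\\
\midrule
2 & $N^{1/2}$ & $N^{-1/2}$ & $N^{-7/10}$\\
3 & $N^{3/5}$ & $N^{-2/5}$ & $N^{-11/15}$\\
5 & $N^{5/7}$ & $N^{-2/7}$ & $N^{-11/14}$\\
10 & $N^{5/6}$ & $N^{-1/6}$ & $N^{-67/78}$\\
\bottomrule
\end{tabular}
\caption{The rates of Theorems \ref{main} and \ref{lower}, without logarithmic factors.}
\label{tab}
\end{table}

\textbf{1)} For the densities of Theorem \ref{lower}, no splitting rule reaches the error $\theta/\sqrt N$ with fewer than $c(N/\log N)^{d/(d+2)}$ cells. This includes the greedy rules of \cite{YSW,LYW,LQSX}.

\textbf{2)} A summary by $\ell\le N/2$ weighted atoms leaves an atom-free slab with at least $(N-\ell)/(\ell+1)$ sample points, so its error is at least $c/\ell$. The rate in \eqref{rate} equals $\ell^{-1}(\ell/N)^{2/(d+3)}$. Above the threshold, and for $\ell\le N^{1-\eta}$, the histogram is therefore more accurate by a power of $N$ than every $\ell$-point summary, including those of \cite{ABN}.

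\section{Conclusion and Future Work}
We have determined, up to logarithmic factors, the trade-off between the number of cells of a histogram and its integration error for smooth positive densities. Several questions remain. 1) What are the exact logarithmic factors, and how wide is the transition window? 2) Can the assumption $p\ge1/M$ be removed? 3) What is the optimal rate for H\"older densities? We do not claim that Theorem \ref{holder} is sharp. 4) Can a fast sequential rule replace the linear program?

\appendix
\section{Proofs}\label{proofs}

\subsection{Two standard estimates}
\begin{lem}\label{box}
Let $p\le M$. With high probability, for every rectangle $R$, and for $g=1$ and every $g=p-t$ with $t\in[0,M]$,
\[
\Big|\int_Rg\,d(P_N-P)\Big|\le C\big(\|g\|_{L^2(R)}\sqrt{L/N}+L/N\big).
\]
On this event, restricting the supremum in $D(\cB)$ to grid rectangles $[0,a)$ changes it by at most $CL/N$.
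\end{lem}
\begin{proof}
For grid rectangles and $t\in N^{-1}\mathbb Z$, use Bernstein's inequality and a union bound. In particular, every grid slab of width $2^{-n}$ has mass at most $CL/N$ under $P$ and $P_N$. Any rectangle differs from the largest grid rectangle inside it by a subset of $2d$ such slabs. Rounding $t$ costs $O(1/N)$.

For the last claim, enclose $[0,a)$ between two anchored grid rectangles that differ by a subset of $d$ slabs, and use the monotonicity of $\hat P$ and $P_N$.
\end{proof}

\begin{lem}\label{mom}
Let $\xi_1,\dots,\xi_s$ be i.i.d.\ with values in $\{0,\pm1\}$, and let $y=s\Pr(\xi_1\ne0)$. Then $\E|\sum_i\xi_i|\ge cy/\sqrt{1+y}$.
\end{lem}
\begin{proof}
We may assume $y>0$. Let $W=\sum_i\xi_i$ and $w=\E W^2=y+s(s-1)(\E\xi_1)^2\ge y$. Then
\[
\E W^4\le8(\E W)^4+8\E(W-\E W)^4\le8w^2+C(y+y^2)\le C(w+w^2).
\]
By H\"older's inequality, $\E|W|\ge w^{3/2}(\E W^4)^{-1/2}\ge cw/\sqrt{1+w}$. The last expression is increasing in $w$.
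\end{proof}

\subsection{Proof of Lemma \ref{rel}}
\begin{proof}
For $f\in\cF$ and $0\le k\le n$, obtain $f^{(k)}\in\cF$ by rounding each Haar coefficient toward zero to a multiple of $2^{-k}L^{-d}$. There are $L^d$ layers, so $\|f-f^{(k)}\|_\infty\le2^{-k}$. The function $f^{(k)}$ determines $f^{(k-1)}$. As $f$ varies, it takes at most $(2^{nd+1}+1)^{2^kL^d}\le\exp(C2^kL^{d+1})$ values.

Define
\[
Y_{i,k}=\operatorname{sign}\big(X_i(f^{(k)})\big)\,\big(|X_i(f^{(k)})|-a2^{-k}\big)_+ .
\]
Then $Y_{i,0}=0$, $|Y_{i,k}|\le|X_i(f)|$ and $|Y_{i,k}-X_i(f)|\le2a2^{-k}$. The increment $U_{i,k}=Y_{i,k}-Y_{i,k-1}$ depends on $f$ only through $f^{(k)}$, and
\[
|U_{i,k}|\le6a2^{-k},\qquad|U_{i,k}|\le2|X_i(f)| .
\]
Put $s_k=\sum_i\E|U_{i,k}|$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
\Big|\sum_i(U_{i,k}-\E U_{i,k})\Big|\le\sqrt{12a2^{-k}s_kt}+8a2^{-k}t\le\frac{\tau s_k}{2L}+\frac{Ca2^{-k}tL}\tau .
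\]
Take $t=C'2^kL^{d+1}$ with $C'$ large. Then with probability at least $1-N^{-d-3}$ this holds for all $1\le k\le n$ and all $f^{(k)}$. Sum over $k$ and use $s_k\le2\sum_i\E|X_i(f)|$. The remainders $X_i(f)-Y_{i,n}$ and their expectations contribute at most $4aN2^{-n}\le4a$.
\end{proof}

\subsection{Proof of Lemma \ref{geom}}
\begin{proof}
By Remark \ref{tiles}, conditioning on success in Step 1 of the algorithm at most doubles a failure probability. It therefore suffices to analyze a single attempt.

For nonempty $u$, let $I=\prod_{j\in u}I_j$ range over the products of dyadic intervals longer than $2^{-n}$. Subscripts $u$ and $-u$ denote projections on the coordinates in $u$ and outside $u$. Define the grid function
\[
f_I(x)=\frac1{|I|}\int f(y_u,x_{-u})\prod_{j\in u}\psi_{I_j}(y_j)\,dy_u ,
\]
which does not depend on $x_u$. Its Haar coefficients are the coefficients of $f$ at the basis functions whose factors in $u$ are the $\psi_{I_j}$. Hence, for $f\in\cF$ and fixed $u$,
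\begin{equation}\label{sumI}
\sum_I\|f_I\|_\Psi\le1 .
\end{equation}
For a node $B$ with $B_u\supseteq I$ put $B^I=I\times B_{-u}$. Then $\int_{B^I}f_I=\int f\psi_{B^I,u}$.

Say that a node $B$ \emph{qualifies} for $I$ if $B_u\supseteq I$, and either $|B^I|\le v$ or $B$ is a tile. Let $\cL_I$ be the set of maximal qualifying nodes. Its members are disjoint. Put
\[
W_u=\sum_I\sum_{B\in\cL_I}\int_{B^I}|f_I|,\qquad
w_u=\sum_I\sum_{B\in\cL_I}\Big|\int_{B^I}f_I\Big| .
\]

\emph{Step 1: reduction to the sums $w_u$.} We claim that
\begin{equation}\label{poin}
\int_{B^I}\big|f_I-\av{f_I}{B^I}\big|\le\sum_{j\notin u}\ \sum_{J\subseteq B_j}\int_{B^{I\times J}}|f_{I\times J}| ,
\end{equation}
where $J$ is dyadic and longer than $2^{-n}$. Let $E_j$ denote averaging of the $j$th variable over $B_j$. These operators are commuting contractions of $L^1(B^I)$. By telescoping, the left side is at most $\sum_{j\notin u}\int_{B^I}|f_I-E_jf_I|$. The Haar expansion in the $j$th variable gives $f_I-E_jf_I=\sum_{J\subseteq B_j}\psi_Jf_{I\times J}$ on $B^I$, and \eqref{poin} follows. The same proof works for $u=\emptyset$, with $f_I=f$ and $B^I=B$.

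If $B\in\cL_I$ and $J\subseteq B_j$, then $B$ qualifies for $I\times J$, so it lies in a member of $\cL_{I\times J}$. For fixed $I$ and $J$, the sets $B^{I\times J}$ with $B\in\cL_I$ are disjoint. Summing \eqref{poin} therefore gives
\[
W_u\le w_u+\sum_{j\notin u}W_{u\cup\{j\}} .
\]
The same argument, with $u=\emptyset$ and $\cT$ in place of $\cL_I$, gives $\|f-\Pi_\cT f\|_1\le\sum_jW_{\{j\}}$. Thus
\[
\|f-\Pi_\cT f\|_1\le d!\sum_{u\neq\emptyset}w_u .
\]
We fix $u$ and divide the terms of $w_u$ according to $|B^I|$.

\emph{Step 2: terms with $|B^I|<v$.} Here $B$ is a root, since otherwise its parent would qualify. So $|I|H^{d-|u|}<v$, and $|I|\le vH^{1-d}$. We have $\sum_{B\in\cL_I}|B^I|\le|I|$. By \eqref{sumI}, these terms contribute at most $vH^{1-d}\sum_I\|f_I\|_\infty\le vH^{1-d}$.

\emph{Step 3: terms with $|B^I|>v$.} Here $B$ is a tile. Since $Nv\ge1$,
\[
\Big|\int_{B^I}f_I\Big|\le\sqrt{2N|B^I|}\,\sigma_B(f)\le|B^I|\sqrt{2N/v}\,\sigma_B(f).
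\]
For a fixed tile, $\sum_{I\subseteq B_u}|B^I|\le L^d|B|\le L^dh^d$. These terms contribute at most $\sqrt2L^d\Lambda\sigma(f)$.

\emph{Step 4: terms with $|B^I|=v$.} Fix $I$, and let $\cL_I'$ be the set of these nodes. Membership of a node in $\cL_I'$ is determined by its rectangle and those of its ancestors. Grow the forest, but suspend the growth at each member of $\cL'_I$ before its coin is tossed. Condition on everything generated so far. The subtrees at the members of $\cL_I'$ are then independent.

Let $\eta_B$ be the indicator that $B^I$ becomes a tile. This happens if $B$ redraws its target, the new target is the shape of $B^I$, and no later node on the path to $B^I$ redraws. There are at most $L^d$ shapes, and $m\le1/(2L)$. So the conditional mean of $\eta_B$ is at least
\[
mL^{-d}(1-m)^L\ge q:=\frac m{2L^d}.
\]
Apply Lemma \ref{rel} conditionally to the functionals $X_B(g)=\eta_B|\int_{B^I}g|$, with $a=v$ and $\tau=\frac12$. There are at most $1/v\le N$ of them. By homogeneity, with probability at least $1-N^{-d-3}$, every grid function $g$ satisfies
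\begin{equation}\label{sample}
\frac q2\sum_{B\in\cL_I'}\Big|\int_{B^I}g\Big|\le\sum_{B\in\cL_I'}\eta_B\Big|\int_{B^I}g\Big|+CvL^{d+3}\|g\|_\Psi .
\end{equation}
There are at most $(2N)^d$ pairs $(u,I)$, so with high probability \eqref{sample} holds for all of them.

Take $g=f_I$ and sum over $I$. If $\eta_B=1$, then $|\int_{B^I}f_I|\le\sqrt{2Nv}\,\sigma_{B^I}(f)$. For fixed $u$, a given tile equals $B^I$ for at most one pair $(I,B)$ with $B\in\cL_I'$. By \eqref{sumI}, the terms under consideration contribute at most
\[
\frac Cq\big(\sqrt{Nv}\,\sigma(f)+vL^{d+3}\big)\le C\big(L^d\Lambda\sigma(f)+L^{2d+3}h^d\big).
\]
Adding the three contributions proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{round}}
\begin{proof}
By \eqref{sparse} and admissibility, $\sum_{\chi}|Z_{T,\pi}(\chi)|\le\Delta:=(2L)^db$ for each variable $(T,\pi)$. Let $F$ be the set of variables with values in $(0,1)$, and suppose $F\neq\emptyset$. Call $\chi$ \emph{heavy} if $\sum_{(T,\pi)\in F}|Z_{T,\pi}(\chi)|>2\Delta$. Fewer than $|F|/2$ functions are heavy. A tile with a variable in $F$ has at least two, so there are at most $|F|/2$ such tiles.

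Hence some nonzero direction supported on $F$ preserves all sums $\sum_\pi\lambda_{T,\pi}$, and preserves $e_\lambda(\chi)$ for all heavy $\chi$. Move in this direction until another variable reaches $0$ or $1$, and repeat. The value $e_\lambda(\chi)$ is constant while $\chi$ is heavy. Afterwards each remaining variable has net change at most $1$, so $e_\lambda(\chi)$ changes by at most $2\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{gen}}
\begin{proof}
Fix a tiling for which Lemma \ref{geom} holds; the sample is independent of it. For $f\in\cF$ write $\tilde f=f-\Pi_\cT f$ and $r(f)=\sigma(f)/L+\varepsilon$. Put $\tau=1/(L^{d+1}\Lambda)$. Since $h^d/\Lambda\le\Lambda/N$, the lemma gives
\begin{equation}\label{l1}
\tau\|\tilde f\|_1\le Cr(f).
\end{equation}

\emph{Step 1: bias.} Put
\[
\Gamma_T(f)=\Big|\int_T\tilde fp\Big|+\max_\pi\Big|\int_T(\Pi_\pi\tilde f)\,p\Big| ,
\]
where $\pi$ ranges over all candidates for $T$. We claim that
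\begin{equation}\label{bias}
\sum_T\Gamma_T(f)\le Cr(f).
\end{equation}
Both $\tilde f$ and $\Pi_\pi\tilde f$ have integral zero on $T$ and $L^1(T)$ norm at most $\|\tilde f\|_{L^1(T)}$. Under (O) the sum is thus at most $2M\tau\|\tilde f\|_1$, and \eqref{l1} applies.

Under (S) every tile satisfies
\begin{equation}\label{small}
\diam(T)\sqrt{N|T|}\le CL^{-d-1}.
\end{equation}
Expand $\tilde f$ in the Haar basis of $T$. Only nonconstant basis functions occur, and each is a $\psi_{S,u}$ with $S\subseteq T$ and coefficient $|S|^{-1}\int f\psi_{S,u}$. By \eqref{sparse}, every rectangle $R\subseteq T$ satisfies
\[
\Big|\int_R\tilde f\Big|\le(2L)^d\sqrt{2N|T|}\,\sigma_T(f).
\]
Next, $\int_T(\Pi_\pi\tilde f)p=\sum_{R\in\pi}(\av pR-\av pT)\int_R\tilde f$. Also, if $a$ is the lower corner of $T$, then for $x\in T$
\[
p(x)=p(a)+\sum_{u\ne\emptyset}\int_{T_u}\partial^up(t_u,a_{-u})\,\one\{x_u\ge t_u\}\,dt_u ,
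\]
and $|T_u|\le\diam(T)$. These two identities give $\Gamma_T(f)\le C\diam(T)\sup_{R\subseteq T}|\int_R\tilde f|$. By \eqref{small} this is at most $C\sigma_T(f)/L$, which proves \eqref{bias}.

\emph{Step 2: the error before splitting.} Apply Lemma \ref{rel} to $X_i(f)=\tilde f(x_i)/N$, with $a=2/N$. By \eqref{l1} and \eqref{bias}, with high probability every $f\in\cF$ satisfies
\begin{equation}\label{noise}
\int\tilde f\,dP_N\le\int\tilde fp+M\tau\|\tilde f\|_1+\frac{CL^{d+3}}{N\tau}\le Cr(f).
\end{equation}

\emph{Step 3: the gain from splitting.} Let $G_T(f)$ be the maximum of $Z_{T,\pi}(f)$ over admissible $\pi$. It is nonnegative, vanishes at $f=0$, and is $b$-Lipschitz for $\|\cdot\|_\infty$. It depends only on the sample points in $T$.

Since $N|T|\ge L^2$, with high probability $\frac12\le P_N(T)/P(T)\le2$ for all tiles. Condition on an assignment of the sample points to tiles with this property, and write $\E'$ for the conditional expectation. The $G_T$ are now independent.

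We first check admissibility. Under either (S) or (O), the oscillation of $p$ on $T$ is at most $C/\sqrt{N|T|}$. Hence, for $R\subseteq T$,
\[
|\E'\delta_R|=\frac{P_N(T)}{P(T)}\Big|\int_R(p-\av pT)\Big|\le C\sqrt{|T|/N}.
\]
By Hoeffding's inequality, with conditional probability at least $1-N^{-2}$, all grid rectangles $R\subseteq T$ satisfy $|\delta_R|\le C\sqrt{L|T|/N}\le b/(2d+2)$. In that case every candidate for $T$ is admissible.

Now fix $f\in\cF$. For $j\in u$, the function $\psi_{S,u}$ is a signed sum of $2^{|u|-1}$ functions $\psi_{S',\{j\}}$ with $S'\subseteq S$. So there is $\psi=\psi_{S,\{j\}}$, with $S\subseteq T$, such that
\[
\Big|\int f\psi\Big|\ge2^{-d}\sqrt{1+N|S|}\,\sigma_T(f).
\]
Let $\pi$ be a candidate that isolates $S$ by at most $2d$ cuts. Obtain $\pi'$ from $\pi$ by halving $S$ in coordinate $j$. These candidates do not depend on the sample. Write $Z=Z_{T,\pi}(f)$ and $Z'=Z_{T,\pi'}(f)$. Since $Z=\int_T\Pi_\pi\tilde f\,dP_N$, and likewise for $Z'$,
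\[
|\E'Z|,\ |\E'Z'|\le2\Gamma_T(f),\qquad Z'-Z=\frac1{|S|}\int f\psi\cdot\int\psi\,dP_N .
\]
The conditional mean number of points in $S$ is at least $N|S|/(2M)$. Lemma \ref{mom} gives $\E'|\int\psi\,dP_N|\ge c|S|/\sqrt{1+N|S|}$, and hence $\E'|Z'-Z|\ge c\sigma_T(f)$.

We have $\max\{Z,Z'\}=\frac12(Z+Z')+\frac12|Z'-Z|$. On the exceptional event where a candidate is inadmissible, we use $G_T\ge0$ and $|Z|,|Z'|\le2$. It follows that
\[
\E'G_T(f)\ge c\sigma_T(f)-2\Gamma_T(f)-2N^{-2}.
\]
Apply Lemma \ref{rel} conditionally to the $G_T$, with $a=b$ and with $\frac12$ in place of $\tau$. There are at most $1/v\le N$ tiles, and both $1/N$ and $bL^{d+3}$ are at most $\varepsilon$. By \eqref{bias}, with high probability every $f\in\cF$ satisfies
\begin{equation}\label{gain}
\sum_TG_T(f)\ge\frac12\sum_T\E'G_T(f)-CbL^{d+3}\ge c\sigma(f)-Cr(f).
\end{equation}

\emph{Step 4: duality and rounding.} The set $\cF$ is the convex hull of $\pm\Psi$, and $e_\lambda(f)$ is affine in each argument. By the minimax theorem, \eqref{noise} and \eqref{gain},
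\begin{align*}
\min_\lambda\max_{\chi\in\Psi}|e_\lambda(\chi)|
&=\max_{f\in\cF}\min_\lambda\big(-e_\lambda(f)\big)
=\max_{f\in\cF}\Big(\int\tilde f\,dP_N-\sum_TG_T(f)\Big)\\
&\le\max_{f\in\cF}\Big(\frac CL-c\Big)\sigma(f)+C\varepsilon\ \le\ C\varepsilon
\end{align*}
for large $N$. By Lemma \ref{round}, a bound of the same order holds after rounding. A grid rectangle has $\|\one_R\|_\Psi\le(2L)^d$ by \eqref{sparse}, so $|\hat P(R)-P_N(R)|\le CL^d\varepsilon$. The last assertion of Lemma \ref{box} completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{holder} and of Corollary \ref{cor}}
In both theorems we may assume $\ell\le N/L^{d+3}$, because lowering $\ell$ to this value only changes $A$. Let $h$ be the smallest power of two with $(6d+6)Lh^{-d}\le\ell$. By Remark \ref{tiles}, the output has at most $\ell$ cells. Put $K=Nh^d$. Then $K\asymp NL/\ell$ and $K\ge L^{d+4}$.

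\begin{proof}[Proof of Theorem \ref{main}]
Let $v$ be the power of two with $K^{4/(d+3)}\le Nv<2K^{4/(d+3)}$. Let $H$ be the largest power of two with $H\sqrt{Nv}\le L^{-d-1}$. For large $N$,
\[
Nv\ge L^4,\qquad h^d/v\ge\tfrac12K^{(d-1)/(d+3)}\ge\tfrac12L^{(d+4)/(d+3)}\ge2L .
\]
The lower bound on $\ell$ gives $h^2K=Nh^{d+2}\le CN(L/\ell)^{(d+2)/d}\le CL^{-2d-4}$. Hence $h\sqrt{Nv}\le h\sqrt K\le L^{-d-1}$, and so $h\le H\le 1$. This verifies \eqref{par} and (S). Moreover,
\[
\Lambda=\frac K{\sqrt{Nv}}\asymp K^{\frac{d+1}{d+3}},\qquad
NvH^{1-d}\le CL^{d^2-1}(Nv)^{\frac{d+1}2}\le CL^{d^2-1}\Lambda^2 .
\]
Therefore $\varepsilon\le C(L^{2d+4}+L^{d^2-1})\Lambda/N$. Theorems \ref{gen} and \ref{KH} give \eqref{rate}.

By Lemma \ref{box}, \eqref{small} and the Cauchy--Schwarz inequality,
\[
\|\hat p-p\|_1\le\sum_{R\in\cB}|P_N(R)-P(R)|+C\sum_{T\in\cT}|T|\diam(T)\le C\sqrt{\ell L/N}.\qedhere
\]
\end{proof}

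\begin{proof}[Proof of Theorem \ref{holder}]
Let $v$ be the largest power of two not exceeding $h^d/(2L)$. Then $Nv\ge L^2$ and $\Lambda\asymp\sqrt{LK}$. Let $H$ be the largest power of two with $H^\beta L^{d+1}\Lambda\le1$, so that (O) holds. The lower bound on $\ell$ gives
\[
(h^\beta L^{d+1}\Lambda)^2\le CL^{2d+3}Nh^{d+2\beta}\le CL^{2d+3}L^{-(2d+3)(d+2\beta)/d}\le1 .
\]
Hence $h\le H$, and \eqref{par} holds. Since $Nv\le\Lambda^2$, we have
\[
\varepsilon\le\frac\Lambda N\Big(L^{2d+4}+C(L^{d+1}\Lambda)^{(d-1)/\beta}\Big),
\]
and Theorem \ref{gen} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Substitute $\ell$ in Theorem \ref{main}, and use inclusion--exclusion to pass from anchored to general rectangles. Since $\gamma_d>\frac12$, the quantity $\sqrt N\int f\,d(\hat P-P_N)$ tends to zero in probability. The last claim now follows from the central limit theorem.
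\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
We work on the event of Lemma \ref{box}. Write $D=D(\cB)$, $\Pi=\Pi_\cB$, $\rho=\|p-\Pi p\|_2$ and $\kappa=\ell L/N$.

Fix a half-open cube $Q\subseteq\Omega$ on which $|\partial_jp|\ge c$ for all $j$. For $R\in\cB$ put $R'=R\cap Q$. On each line through $R'$ parallel to its longest side, $p$ is monotone with slope at least $c$ in absolute value. Hence $\int_{R'}(p-t)^2\ge c|R'|\diam(R')^2$ for every $t$. By Jensen's inequality,
\begin{equation}\label{rho1}
\rho^2\ge c\sum_R|R'|\diam(R')^2\ge c\sum_R|R'|^{1+2/d}\ge c\,\ell^{-2/d}.
\end{equation}

\emph{Part (a).} We use $p$ itself as the integrand; it has $V_{HK}(p)\le2^dM$. Note that $\int(p-\Pi p)\,dP=\rho^2$. Apply Theorem \ref{KH}, then Lemma \ref{box} in each cell with $t=\av pR$, and then Cauchy--Schwarz:
\[
2^dMD\ge\int(p-\Pi p)\,dP_N\ge\rho^2-C(\rho\sqrt\kappa+\kappa).
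\]
Thus
\begin{equation}\label{rho2}
\rho^2\le C(D+\kappa).
\end{equation}
In the range of (a), $\kappa$ is at most a small multiple of $\ell^{-2/d}$. So \eqref{rho1} and \eqref{rho2} prove (a).

\emph{Part (b).} We must show that $D\ge cN^{-1}\kappa^{-(d+1)/(d+3)}$. In this range $\kappa\ge N^{-2/(d+2)}$, so $N\kappa^{(2d+4)/(d+3)}\ge1$. This settles the case $D\ge\kappa$. We may therefore assume $D<\kappa$, and then $\rho^2\le C\kappa$ by \eqref{rho2}.

For a large constant $C_1\geq1$ put
\[
k=\big\lceil C_1N\kappa^{2(d+1)/(d+3)}\big\rceil,\qquad z=k/N .
\]
We have $k\ge N^{2/5}$, because $4(d+1)/((d+2)(d+3))\le\frac35$. We have $k\le N$ if the constant in the range of (b) is small enough.

Divide the first side of $Q$ into $k$ equal intervals $J$. Let $\phi_J=\psi_J\otimes\one_{Q_{-1}}$, and let $f=\sum_J\pm\phi_J$, with the signs chosen so that $\int f\,dP_N=\sum_J|\int\phi_J\,dP_N|$. By Lemma \ref{mom}, this sum has mean at least $c\sqrt z$. Changing one sample point changes it by at most $2/N$. By McDiarmid's inequality, there is $c_1>0$, independent of $C_1$, such that
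\begin{equation}\label{signal}
\int f\,dP_N\ge c_1\sqrt z
\end{equation}
with probability at least $1-e^{-ck}$. With high probability this holds for all $N^{2/5}\le k\le N$ at once.

We now show that $\int f\hat p$ is smaller. Let $E\subseteq Q$ be the union of the segments $J\times\{y\}$ that are not contained in a single cell. On every other segment $f\hat p$ integrates to zero. Also $|\int_Efp|\le M/k$, because $|\partial_1p|\le M$. By Lemma \ref{box} and Cauchy--Schwarz,
\begin{equation}\label{resp}
\Big|\int f\hat p\Big|\le\frac Mk+\int_E|\Pi p-p|+\sum_R|P_N(R)-P(R)|\frac{|R\cap E|}{|R|}
\le C\Big(\frac1k+\sqrt{\kappa|E|}+\kappa\Big).
\end{equation}
To bound $|E|$, let $R'$ have first side $a$ and cross-section of $(d-1)$-volume $s$, so that $s\le\diam(R')^{d-1}$. At most two intervals $J$ meet the first side of $R$ without being contained in it. Therefore
\[
|R\cap E|\le2\min\{a,1/k\}\,s\le2k^{-\frac2{d+1}}a^{\frac{d-1}{d+1}}s
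\le2k^{-\frac2{d+1}}\big(|R'|\diam(R')^2\big)^{\frac{d-1}{d+1}} .
\]
Sum over $R$, using H\"older's inequality, the first inequality in \eqref{rho1}, and $\ell/k\le\kappa/z$:
\[
|E|\le C(\ell/k)^{\frac2{d+1}}\kappa^{\frac{d-1}{d+1}}\le C\kappa z^{-\frac2{d+1}} .
\]
The choice of $k$ gives $\kappa\le\kappa z^{-1/(d+1)}\le C_1^{-1/2}\sqrt z$, and $k\ge N^{2/5}$ gives $1/k\le N^{-1/10}\sqrt z$. For large $C_1$ and $N$, the right side of \eqref{resp} is thus at most $\frac12c_1\sqrt z$.

The function $f$ is a signed sum of at most $2^{d+1}k$ indicators of rectangles anchored at the origin. Comparing with \eqref{signal}, we obtain $2^{d+1}kD\ge\frac12c_1\sqrt z$. Hence $D\ge c/(N\sqrt z)\ge cN^{-1}\kappa^{-(d+1)/(d+3)}$, which proves (b).

\emph{The regular grid.} Let $\cB$ consist of the dyadic cubes of side $h$, where $\ell^{-1/d}\le h<2\ell^{-1/d}$. Then $h\ge N^{-1/4}$. For a grid rectangle $R=[0,a)$, the function $g=\one_R-\Pi\one_R$ is bounded by $1$ and supported on a set of volume at most $dh$. So $|\int gp|=|\int g\,(p-\Pi p)|\le Ch^2$. By Bernstein's inequality, with high probability all these $g$ satisfy
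\[
\Big|\int g\,d(P_N-P)\Big|\le C\big(\sqrt{hL/N}+L/N\big)\le Ch^2 .
\]
Since $P_N(R)-\hat P(R)=\int g\,dP_N$, Lemma \ref{box} gives $D(\cB)\le Ch^2\le C\ell^{-2/d}$.
\end{proof}

\end{document}
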